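# A Single-Sample Approach to the Utility-Privacy Guarantee of Lazy Local Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Krause and Horvitz choose the personal attributes that a service should use by running lazy local search on sampled values of a submodular objective. Their main theorem promises a fraction $1/3-\varepsilon/n$ of the optimum over $n$ attributes, up to an additive error $n\varepsilon_S$, and bounds the number of samples. Its proof relies on a running-time analysis of local search. We give a short, self-contained proof that needs no such analysis, because one sample is reused throughout the search. For bounded observations and confidence $1-\delta$, a sample of size $O((n+\log(1/\delta))/\varepsilon_S^2)$ suffices, which improves on the original bound. We assume that the objective is nonnegative on the full set and zero on the empty set. The second condition is implicit in the original proof, and we show that the theorem is false if it is omitted. Separately, we show that rounding the estimates guarantees polynomially many evaluations with high probability.

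## 1. Introduction

A search engine can serve people better when it knows something about them, but every attribute that it records makes them easier to identify. Krause and Horvitz (2010) model this conflict by subtracting a supermodular privacy cost from a submodular utility. They estimate both quantities by sampling and maximize the difference with *lazy local search* (LLS). Their Theorem 4.4 bounds the quality of the result and the number of samples used.

The existing proof follows the search over time. It carries estimation errors through the analysis of Feige, Mirrokni, and Vondrák (2011), takes from that analysis a bound on the number of evaluations, and pays for each evaluation with concentration bounds for utility and for cost. These steps depend on each other. The union bound needs the length of the run, while the length of the run depends on the accuracy of the estimates. Moreover, the length is bounded by comparing the optimum with the first value found, and this comparison can fail when that value is smaller than the estimation error.

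We remove this part of the proof. A single sample, of size linear in $n$, estimates all $2^n$ values at once, so the number of steps no longer matters. The resulting estimate need not be submodular, but we use it only to read off the gains stored when the search stops. What remains is one application of Hoeffding's inequality and one chain of inequalities. The chain is due to Feige et al., and reusing a sample is a standard device in stochastic optimization. Our contribution is to show that these two ingredients prove the whole theorem, lazy evaluations included, with fewer samples.

Section 2 sets up the problem, and Section 3 states the results. Section 4 discusses related work, and Section 5 concludes. Appendix A contains the proofs.

## 2. The Utility-Privacy Tradeoff

Let $\mathcal V$ be a set of $n\ge1$ attributes. A function $F:2^{\mathcal V}\to\mathbb R$ is *submodular* if the gain $F(\mathcal A\cup\{v\})-F(\mathcal A)$ does not increase as $\mathcal A\subseteq\mathcal V\setminus\{v\}$ grows. Equivalently (Nemhauser, Wolsey, & Fisher, 1978),

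$$F(\mathcal A)+F(\mathcal B)\ \ge\ F(\mathcal A\cup\mathcal B)+F(\mathcal A\cap\mathcal B)\qquad\text{for all }\mathcal A,\mathcal B. \tag{2.1}$$

A function is *supermodular* if its negative is submodular.

### 2.1 Utility and Cost

In the model of Krause and Horvitz, a joint distribution $P$ describes the attributes, a request $Q$, a user $Y$, and an intention $X$ with $\#intents\ge2$ possible values. The utility and cost of revealing $\mathcal A$ are

$$U(\mathcal A)=H(X\mid Q)-H(X\mid Q,\mathcal A),\qquad C(\mathcal A)=\mathbb E\big[L(P(Y\mid\mathcal A))\big]+\sum_{v\in\mathcal A}s(v).$$

Here $H$ is entropy in bits, $s(v)\ge0$ is a known sensitivity, and $L$ is an identifiability loss. As in their sampling analysis, $L$ takes values in $[0,1]$. An example is the *maxprob* loss $L(p)=\max_y p(y)$. We also keep their standing assumption that $U$ is submodular and $C$ is supermodular. For $\lambda\ge0$, the objective $F_\lambda=U-\lambda C$ is then submodular.

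### 2.2 Estimating the Objective

Our proof uses only the following properties of an objective.

**Assumption 2.1.** *The function $F$ is submodular and $F(\mathcal V)\ge0$. It has the form $F(\mathcal A)=\mathbb E f(\mathcal A,Z)$ for a random observation $Z$, where $f(\emptyset,\cdot)=0$ and each $f(\mathcal A,\cdot)$ takes values in an interval of length $R>0$.*

In the privacy model, an observation $z$ consists of a request $q$ and the values of all attributes. Writing $\mathbf a$ for the values of the attributes in $\mathcal A$, we take

$$f(\mathcal A,z)=H(X\mid q)-H(X\mid q,\mathbf a)-\lambda\Big[L(P(Y\mid\mathbf a))-L(P(Y))+\sum_{v\in\mathcal A}s(v)\Big]. \tag{2.2}$$

Its mean is $F=F_\lambda+\lambda C(\emptyset)$, which is $F_\lambda$ itself when revealing nothing costs nothing. If $F_\lambda(\mathcal V)\ge0$, then Assumption 2.1 holds with $R=2\log_2(\#intents)+\lambda$.

We draw independent observations $Z_1,\dots,Z_N$ once, before the search begins, and use the estimate

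$$\hat F(\mathcal A)=\frac1N\sum_{i=1}^N f(\mathcal A,Z_i).$$

This average is computed only for the sets that the search asks about.

## 3. Optimizing with a Single Sample

### 3.1 Lazy Local Search

Fix $\varepsilon\ge0$ and put $\theta=\varepsilon/n^2$. LLS starts at $\mathcal A=\emptyset$ and alternates upward and downward passes, beginning with an upward pass. The *candidates* are the elements outside $\mathcal A$ in an upward pass, and the elements of $\mathcal A$ in a downward pass.

A pass first stores the gain $g_v=\hat F(\mathcal A\triangle\{v\})-\hat F(\mathcal A)$ of every candidate. While candidates remain, it selects a candidate $v$ with the largest stored gain, breaking ties by a fixed rule, and performs the first applicable step:

1. If $\mathcal A$ has changed since $g_v$ was computed, recompute $g_v$.
2. If $g_v>\theta\hat F(\mathcal A)$, *move* to $\mathcal A\triangle\{v\}$.
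3. Otherwise, end the pass.

After a downward pass with no move, LLS returns whichever of $\mathcal A$ and $\mathcal V\setminus\mathcal A$ has the larger estimate. We call this set $\mathcal A_{LLS}$.

This is Algorithm 1 of Krause and Horvitz as their text describes it. Their pseudocode departs from the text in two places. It compares the gain, rather than the new value, with $(1+\theta)$ times the current value. Its "until" test can also end a pass on a recomputed gain that is no longer the largest. We follow the text in both cases.

### 3.2 The Approximation Guarantee

**Theorem 3.1.** *Let $F$ satisfy Assumption 2.1, and let $\varepsilon\ge0$, $\varepsilon_S>0$ and $0<\delta<1$. With one sample of size*

$$N=\left\lceil\frac{9R^2}{2\varepsilon_S^2}\ln\frac{2^{n+1}}{\delta}\right\rceil,$$

*LLS always terminates, and with probability at least $1-\delta$,*

$$F(\mathcal A_{LLS})\ \ge\ \frac{\max_{\mathcal A}F(\mathcal A)}{3+\varepsilon/n}-n\varepsilon_S\ \ge\ \Big(\frac13-\frac\varepsilon n\Big)\max_{\mathcal A}F(\mathcal A)-n\varepsilon_S. \tag{3.1}$$

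When $C(\emptyset)=0$ and $F_\lambda(\mathcal V)\ge0$, the choice (2.2) turns (3.1) into the guarantee of Theorem 4.4 of Krause and Horvitz. For fixed $\lambda$, the number of samples is

$$O\!\left(\Big(\frac{\log_2(\#intents)}{\varepsilon_S}\Big)^2\Big(n+\log\frac1\delta\Big)\right).$$

Their bound has $\varepsilon^{-1}n^3\log n\,\log(n^3/\delta)$ in place of the last factor. Ours therefore implies it throughout the range $\varepsilon<n/3$ in which their ratio is positive. Their bound also suppresses the dependence on $\lambda$, which multiplies the error in $C$. We read their printed factor $\log\frac1{\delta n^3}$, which can be negative, as $\log\frac{n^3}\delta$.

### 3.3 The Cost of Revealing Nothing

Krause and Horvitz state only the hypothesis $F_\lambda(\mathcal V)\ge0$. However, their proof invokes a theorem about nonnegative functions, and $F_\lambda(\emptyset)=-\lambda C(\emptyset)$ is nonnegative only when it is zero. A condition at the empty set is in fact needed.

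**Proposition 3.2.** *There is an instance of Section 2.1 with three attributes, the maxprob loss, $F_\lambda(\mathcal V)=0$ and $\max_{\mathcal A}F_\lambda(\mathcal A)=1$, on which LLS returns a set of value $0$ for every $\varepsilon\ge0$, even with exact values of $F_\lambda$.*

When $C(\emptyset)>0$, as it is for the maxprob loss, Theorem 3.1 still applies through (2.2). The guarantee then concerns $U(\mathcal A)-\lambda\,(C(\mathcal A)-C(\emptyset))$. This objective has the same maximizers as $F_\lambda$ and charges only for the increase in identifiability.

### 3.4 Counting Evaluations

Like the original statement, Theorem 3.1 counts samples. One may also want to count evaluations, or to draw a separate sample for each set. Rounding the estimates achieves both without changing the search. The following supplement plays no part in the proof of Theorem 3.1.

**Theorem 3.3.** *In the setting of Theorem 3.1, let $n\ge2$ and $0<\varepsilon\le n^2$, and put*

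$$T=1+n\left\lfloor 2+\frac{\ln(3n)}{\ln(1+\theta)}\right\rfloor=O\Big(\frac{n^3\log n}{\varepsilon}\Big).$$

*Round every sample mean to the nearest multiple of $\varepsilon_S/3$, and use either*

*(a) one shared sample of size $\lceil18R^2\varepsilon_S^{-2}\ln(2^{n+1}/\delta)\rceil$, or*

*(b) a fresh sample of size $\lceil18R^2\varepsilon_S^{-2}\ln(2T/\delta)\rceil$ for each new nonempty set, whose estimate is then stored.*

*With probability at least $1-\delta$, LLS evaluates at most $T$ distinct nonempty sets and its output satisfies (3.1).*

For $\varepsilon\ge n^{-O(1)}$, the total number of samples in (b) has the order stated by Krause and Horvitz.

## 4. Related Work

### 4.1 Local Search for Submodular Functions

The comparison of a local optimum and its complement with the global optimum is due to Feige et al. (2011, Lemma 3.3 and Theorem 3.4). Dobzinski and Mor (2015, Claim 2.11) present it with the values at $\emptyset$ and $\mathcal V$ made explicit. We reprove this comparison in (A.1) and claim no novelty for it. Qian, Wang, Tan, and Xue (2026) analyze ordinary local search under multiplicative errors, with a ratio that becomes $1/(3+2\varepsilon/n)$ for exact values. Lazy evaluation goes back to Minoux (1978). Orlin, Punnen, and Schulz (2004) use rounding to limit the length of a local search.

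### 4.2 Optimization from Sampled Values

Optimizing over one fixed sample, with a union bound over all feasible solutions, is the *sample average approximation* method (Kleywegt, Shapiro, & Homem-de-Mello, 2002). Karimi, Lucic, Hassani, and Krause (2017) apply it to monotone submodular maximization in a setting where the sample average is itself submodular. We do not have that property, and we apply submodularity only to the true objective.

### 4.3 Other Algorithms

The randomized double greedy algorithm of Buchbinder, Feldman, Naor, and Schwartz (2015) achieves the better ratio $1/2$, in expectation, for nonnegative submodular functions. Fourati, Aggarwal, Quinn, and Alouini (2023) and Zhou, Gaillard, Rahier, and Arbel (2024) analyze it with sampled values. These results concern a different algorithm and do not bound the output of LLS.

## 5. Conclusions

For an objective that is zero on the empty set, the sampling guarantee for LLS can be proved without following the search. One sample controls every set, and the gains stored at termination certify the result. This removes the bound on the number of moves and the union bound over adaptively chosen evaluations. It also makes the sample size linear in $n$ and independent of $\varepsilon$.

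## Appendix A. Proofs

We use the inequality of Hoeffding (1963): the average of $N$ independent copies of a random variable with values in an interval of length $R$ differs from its mean by more than $t$ with probability at most $2e^{-2Nt^2/R^2}$. Throughout, $\eta=\varepsilon_S/3$.

*Proof of Theorem 3.1.* The estimate of the current set starts at $\hat F(\emptyset)=0$, so by induction it stays nonnegative and strictly increases at every move. No set is visited twice, and LLS terminates.

By Hoeffding's inequality, with probability at least $1-2^{n+1}e^{-2N\eta^2/R^2}\ge1-\delta$ we have $|\hat F-F|\le\eta$ on all $2^n$ sets. Assume that this holds.

Let $\mathcal S$ be the last set visited, and put

$$w=\hat F(\mathcal A_{LLS})=\max\{\hat F(\mathcal S),\hat F(\mathcal V\setminus\mathcal S)\}\ge0,\qquad\gamma=\theta w+2\eta.$$

The last two passes both ended at $\mathcal S$. They left every $v$ with a stored gain of at most $\theta w$, computed at a subset of $\mathcal S$ if $v\notin\mathcal S$, and at $\mathcal S$ itself if $v\in\mathcal S$. The corresponding true gains are at most $\gamma$. By submodularity, *adding an element to a superset of $\mathcal S$, or deleting an element from a subset of $\mathcal S$, raises $F$ by at most $\gamma$.*

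For an optimal set $\mathcal O$, we therefore have

$$\begin{aligned}
F(\mathcal O)&\le F(\mathcal O\cap\mathcal S)+F(\mathcal O\setminus\mathcal S)\\
&\le F(\mathcal O\cap\mathcal S)+F(\mathcal O\cup\mathcal S)+F(\mathcal V\setminus\mathcal S)\\
&\le 2F(\mathcal S)+n\gamma+F(\mathcal V\setminus\mathcal S)\\
&\le(3+\varepsilon/n)\,w+(2n+3)\,\eta.
\end{aligned}\tag{A.1}$$

The first two lines are (2.1), using $F(\emptyset)=0$ and $F(\mathcal V)\ge0$ respectively. The third holds because $\mathcal O\cap\mathcal S$ and $\mathcal O\cup\mathcal S$ are reached from $\mathcal S$ by at most $n$ deletions and additions in total. The fourth uses $F(\mathcal S),F(\mathcal V\setminus\mathcal S)\le w+\eta$. Hence

$$F(\mathcal A_{LLS})\ \ge\ w-\eta\ \ge\ \frac{F(\mathcal O)}{3+\varepsilon/n}-\Big(\frac{2n}3+2\Big)\eta\ \ge\ \frac{F(\mathcal O)}{3+\varepsilon/n}-n\varepsilon_S.$$

The second inequality in (3.1) follows from $F(\mathcal O)\ge0$ and $1/(3+x)\ge1/3-x$ for $x\ge0$. $\square$

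*Proof of Proposition 3.2.* Let $Q$ be constant and let $X$ consist of six independent fair bits. Attribute 1 reveals bits 2–6, attribute 2 reveals bits 1–3, and attribute 3 reveals bits 4–6. Then $U$ counts the revealed bits, so it is nondecreasing and submodular.

Let $Y$ be uniform on two users and independent of $X$, so that the maxprob loss is always $1/2$. Take $\lambda=10$, $s(1)=1/10$ and $s(2)=s(3)=0$. The cost is nondecreasing and modular, and the objective is as follows.

| $\mathcal A$ | $\emptyset$ | $\{1\}$ | $\{2\}$ | $\{3\}$ | $\{1,2\}$ | $\{1,3\}$ | $\{2,3\}$ | $\mathcal V$ |
|---|---|---|---|---|---|---|---|---|
| $F_\lambda(\mathcal A)$ | $-5$ | $-1$ | $-2$ | $-2$ | $0$ | $-1$ | $1$ | $0$ |

LLS adds attribute 1 and then attribute 2. At $\{1,2\}$ the threshold is $0$ and no gain is positive, so the search stops. The complement has value $-2$, so the output has value $0$. This violates the claimed lower bound $1/3-\varepsilon/3-3\varepsilon_S$ whenever $\varepsilon+9\varepsilon_S<1$. $\square$

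*Proof of Theorem 3.3.* Call $\hat F$ *good* if $\hat F(\emptyset)=0$ and each $\hat F(\mathcal A)$ is an integer multiple of $\eta$ within $\eta$ of $F(\mathcal A)$. For a good $\hat F$, the proof of Theorem 3.1 gives (3.1).

We next count the evaluations for a good $\hat F$. If LLS moves at all, it first selects a singleton with the largest estimate $m$. Since $m>0$, we have $m\ge\eta$. Thus $F(\{v\})\le2m$ for all $v$, and (2.1) gives $\hat F(\mathcal A)\le2nm+\eta\le3nm$ for all $\mathcal A$. After $k$ moves the current estimate is at least $(1+\theta)^{k-1}m$. Hence at most $2+\ln(3n)/\ln(1+\theta)$ sets are visited, counting $\emptyset$. Every nonempty evaluated set, apart from the final complement, differs from a visited set in one element. So at most $T$ nonempty sets are evaluated.

In case (a), Hoeffding's inequality shows that, with probability at least $1-\delta$, all sample means are within $\eta/2$ of the true values. The rounded estimate is then good.

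In case (b), conditionally on the past, each new sample mean has error greater than $\eta/2$ with probability at most $\delta/T$. With probability at least $1-\delta$, this happens for none of the first $T$ nonempty sets evaluated. On that event, extend their rounded estimates to a good function by rounding the true values of all other sets. The run on this function agrees with the actual run up to any request for a $(T+1)$st nonempty set, and it makes no such request. The two runs therefore coincide. $\square$
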